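# On the number of coefficients that an adaptive discrepancy term must keep

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much of an observation the adaptive projection of an iterative shrinkage algorithm can discard before a sparse object is lost. The operator is any $n\times n$ Hadamard matrix or the discrete Fourier transform, the regularization is the $l_1$ norm, and the projection keeps the $k$ largest coefficients of the observation. The object has $s$ nonzero entries with random positions and random signs (phases in the Fourier case), and $s$ lies between a large power of $\log n$ and a small power of $n$. We prove that exact recovery in the noiseless limit has a sharp threshold. For entries of equal modulus it is $k=2s$, against $2s\log n$ (Hadamard) or $s\log n$ (Fourier) for coefficients chosen at random. For unequal moduli, none above $\log n$ times their root mean square, the logarithmic term returns, multiplied by the relative variance of the moduli.

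## 1. Introduction

We consider the problem of estimating a sparse object $f_o$ from an observation $g$ close to $Tf_o$, where $T$ is a known linear operator. Following an idea of Starck, Murtagh and Bijaoui [2], Anthoine [1] studied functionals with an adaptive discrepancy term, such as

$$J(f)=\|\mathrm M_{g,\tau}(Tf-g)\|^2+\gamma\|f\|_1. \tag{1}$$

The projection $\mathrm M_{g,\tau}$ sets to zero the coordinates $\lambda$ for which $|g_\lambda|\le\tau$. The premise is that the large coefficients of the observation are the ones worth fitting. It is shown in [1] that this projection can lose information, even for invertible $T$ and as $\tau$ and the noise tend to zero.

This leads to a question. *How many coefficients must the projection keep for a typical sparse object to survive, and are the largest ones better than any others?*

The problem is well understood for coefficients chosen independently of the object. An $s$-sparse vector of length $n$ is recovered with high probability by $l_1$ minimization from $O(s\log n)$ random Fourier coefficients [4], and similar bounds hold for other incoherent bases [5]. For real Gaussian measurements the threshold is asymptotic to $2s\log(n/s)$ as $s/n\to0$ [6, 7]. Chen, Zhang, Ji, Dong and Liu [8] recently proved that randomly subsampled Fourier and Hadamard matrices have the Gaussian threshold when $s$ is proportional to $n$ and the support and signs are random. None of these results applies to (1), where the retained rows are a function of $f_o$.

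Less is known about rows that depend on the data. Laska et al. [9] show that one can afford to discard saturated measurements, that is, the largest ones. The closest result in spirit is due to Chen, Lai and Maleki [10]. They find a threshold depending on $\|f_o\|_1/\|f_o\|_2$ for Gaussian measurements of which only the phases are kept. We know of no earlier threshold for selection by magnitude.

We find this threshold for the Fourier transform and for every Hadamard matrix, for objects with random support and signs in the range of sparsity given in Theorem 3.1. When the nonzero entries have equal modulus, the $(2+\epsilon)s$ largest coefficients suffice and the $(2-\epsilon)s$ largest do not. The logarithm of compressed sensing disappears, although the operator is deterministic and the decoder is ordinary $l_1$ minimization.

The paper is organized as follows. Section 2 recalls the algorithm and identifies its noiseless limit. Section 3 states the theorem and outlines the proof. Section 4 gives a comparison principle for random columns, which section 5 applies to a dual certificate. Section 6 proves the theorem.

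## 2. Iterative shrinkage with an adaptive projection

We work in $\mathbb F^n$, with $\mathbb F=\mathbb R$ or $\mathbb C$, and write $\|\cdot\|$ for the Euclidean and operator norms. Let $\mathbf S_\gamma$ reduce the modulus of each entry by $\gamma/2$, stopping at zero. If $\|T\|<1$, the iteration

$$f^{i}=\mathbf S_\gamma\big(f^{i-1}+T^*\mathrm M_{g,\tau}(g-Tf^{i-1})\big)$$

converges to a minimizer $f^\star$ of (1) [3, 1]. The stability theorem of [1] lets $\tau$ tend to zero. Here we keep it fixed, which leads to the problem

$$\min\|f\|_1\quad\text{subject to}\quad (Tf)_\lambda=(Tf_o)_\lambda\ \text{ for all }\lambda\in\Omega. \tag{2}$$

**Definition 2.1** *The set $\Omega$ recovers $f_o$ if $f_o$ is the unique solution of (2). It loses $f_o$ if $f_o$ is not a solution.*

**Proposition 2.2** *Let $\tau$ differ from all the $|(Tf_o)_\lambda|$, and let $\Omega=\{\lambda:|(Tf_o)_\lambda|>\tau\}$. If $\gamma\to0$ and $\|g-Tf_o\|^2/\gamma\to0$, then the minimizers $f^\star$ stay bounded and all their accumulation points solve (2).*

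**Proof of Proposition 2.2:** For $g$ close to $Tf_o$, $\mathrm M_{g,\tau}$ is the projection on $\Omega$. If $\hat f$ solves (2), then $J(f^\star)\le J(\hat f)\le\|g-Tf_o\|^2+\gamma\|\hat f\|_1$. Hence the discrepancy tends to zero and $\limsup\|f^\star\|_1\le\|\hat f\|_1$. ∎

The algorithm thus converges to $f_o$ if $\Omega$ recovers it, and stays away from $f_o$ if $\Omega$ loses it. Sparsity alone does not ensure recovery.

**Example 1** *Let $T$ be a multiple of the Fourier transform, let $s>1$ divide $n$, and let $f_o$ be the indicator of the multiples of $n/s$. A spike of height $s$ at the origin has the same $l_1$ norm as $f_o$. Its transform agrees with $Tf_o$ wherever $Tf_o\ne0$. So no threshold recovers $f_o$.*

## 3. A sharp threshold for random objects

### 3.1. Statement

We take $T=H/(2\sqrt n)$ in one of two cases:

- $\mathbb F=\mathbb R$, $d=1$, and $H$ is any $n\times n$ matrix with entries $\pm1$ and orthogonal columns.
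- $\mathbb F=\mathbb C$, $d=2$, and $H_{\lambda x}=e^{-2\pi i\lambda x/n}$.

Let $\mathbb U$ be the set of scalars of modulus one in $\mathbb F$. Let $H_x$ be the columns of $H$, and $e_x$ the canonical basis. Fix amplitudes $c_1,\dots,c_s>0$ with

$$\max_j c_j\le(\log n)\,\|c\|/\sqrt s. \tag{3}$$

The object is $f_o=\sum_jc_j\sigma_je_{x_j}$. The positions $x_j$ are distinct and uniformly random, and the $\sigma_j$ are uniform on $\mathbb U$, independent of each other and of the positions. We put

$$L=\frac2d\log n,\qquad \nu=1-\frac{\|f_o\|_1^2}{s\|f_o\|^2},\qquad k^*=s\,(2+\nu L).$$

The number $\nu$ is the variance of the amplitudes divided by their mean square.

**Theorem 3.1** *For every $\epsilon\in(0,1/2)$ there is $\theta>0$ with the following property. Assume (3), $n\ge3$ and $(\log n)^{1/\theta}\le s\le n^\theta$. Let $\Omega_k$ index $k$ entries of $Tf_o$ of largest modulus, with ties broken in any way. Then, with probability at least $1-s^{-1/3}$:*

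*(i) $\Omega_k$ recovers $f_o$ for all $k\ge(1+\epsilon)k^*$;*

*(ii) $\Omega_k$ loses $f_o$ for all $k\le(1-\epsilon)k^*$.*

*For comparison, if $\Omega_k$ is a uniformly random set of size $k$ independent of $f_o$, the same conclusions hold with $k^*=sL$.*

**Remark 1:** Equal amplitudes give $\nu=0$ and $k^*=2s$. In general, adaptivity multiplies the required number of coefficients by $\nu+2/L$. For typical real Gaussian amplitudes this factor tends to $1-2/\pi$.

**Remark 2:** All $n$ coefficients must be examined to find $\Omega_k$. The theorem counts the equations that the discrepancy term has to fit, not the measurements that have to be acquired.

### 3.2. Outline and conventions

We use a weighted version of the least squares dual certificate of Fuchs [11]. If $H$ were Gaussian, its squared norm would be close to $N_0=(k^*-s)/(L(k-s))$. Its largest correlation with a column outside the support would be close to $\sqrt{LN_0}$, which crosses $1$ at $k=k^*$.

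To justify this for a fixed $H$, we replace the $s$ active columns one at a time by vectors with independent entries. This is Lindeberg's method, which we use with a smoothed maximum as in [12, 13]. Limited independence plays the role that it has for matrices built from codes [14]. The difficulty is that each column also changes the retained rows. Lemma 5.3 controls this effect, by a second replacement argument inside the first.

It suffices to prove (i) and (ii), with failure probability $s^{-1/2+o(1)}$, along every sequence for which

$$s=n^{o(1)},\qquad \log n=s^{o(1)}.$$

Indeed, counterexamples for $\theta=1,1/2,1/3,\dots$ would form such a sequence. We take the $x_j$ independent, which costs a probability of at most $s^2/n$.

An event holds *with overwhelming probability* (w.o.p.) if its probability is eventually at least $1-s^{-M}$, for each fixed $M$. As in [15], $X\prec Y$ or $X=O_\prec(Y)$ means that $|X|\le s^\delta Y$ w.o.p. for each fixed $\delta>0$. Such bounds are uniform in all indices. Powers of $\log n$ are $\prec1$, and $n^{-c}\prec s^{-M}$ for all $c,M>0$.

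Let $k_1=(1+\epsilon/2)k^*$ in the proof of (i), and $k_1=(1-\epsilon/2)k^*$ in the proof of (ii). Then $k_1\ge3s/2$. Put

$$N_0=\frac{k^*-s}{L(k_1-s)},\qquad\text{so that}\quad \tfrac23\le LN_0\le\frac1{1+\epsilon/2}\ \text{ in (i)},\quad 1+\frac\epsilon2\le LN_0\le2\ \text{ in (ii)}. \tag{4}$$

Let $Z$ be a standard Gaussian variable in $\mathbb F$, with $\mathbb E|Z|^2=1$. Define $t$ by $n\,\mathbb P(|Z|>t)=k_1$, and let $\ell=1/\log n$. Then $t^2\sim L$, and $\mathbb P(|Z|>t+O(\ell))\sim k_1/n$.

## 4. Replacing one column

### 4.1. Models

A *model* is an $n\times s$ matrix $A$ with independent columns $a_j$, each of one of three types:

- (H) $a_j=\sigma_jH_{x_j}$;
- (U) independent entries, uniform on $\mathbb U$;
- (G) independent entries, distributed as $Z$.

The three types have the same moments up to order two. We allow a bounded number of columns to be deleted, and call the model *full* if none is. With $\alpha_j=c_j/\|c\|$, we now write

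$$g=\sum_j\alpha_ja_j,\qquad B=\{\lambda:|g_\lambda|>t-2\ell\}.$$

In the full model of type (H), $g=Hf_o/\|f_o\|$.

For the last assertion of Theorem 3.1, $g$ is instead an independent vector of type (G), and $g_\lambda$ is regarded as part of row $\lambda$. Then $g$ does not change when a column does. All the arguments below cover this case, with the one modification given in Lemma 5.2.

When a column $a=a_j$ is singled out, a superscript $-$ marks quantities computed after deleting it from both $A$ and $g$. By (3), $\|g-g^-\|_\infty\prec s^{-1/2}$.

A *polynomial* will mean one of bounded degree in the variables $a_\lambda,\bar a_\lambda$ with $\lambda\in B^-$. Its coefficients may be scalars, vectors or matrices. They must depend only on the other columns and have norms $\prec s^C$ for some constant $C$. We write $\mathbb E_a$ for the expectation in $a$ alone.

**Lemma 4.1** *In every model:*

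*(i) $\mathbb P(\lambda\in B)\le s^{1+o(1)}/n$ and $|B|\prec s$.*

*(ii) For a polynomial $P$, the values of $\mathbb E_aP$ under (H) and (U) differ w.o.p. by at most $n^{-1/5}$.*

*(iii) If $P$ is scalar and homogeneous of degree one or two, then for each type, $|P-\mathbb E_aP|\prec\|P\|$, where $\|P\|$ is the Euclidean norm of its coefficients.*

**Proof of Lemma 4.1:** Fix $q$ distinct rows $\lambda_i$ and $\omega_1,\dots,\omega_q\in\mathbb U$. The variable $X_j=\operatorname{Re}\sum_i\omega_i(a_j)_{\lambda_i}$ is symmetric with variance $q/d$. For type (H) this follows from the orthogonality of the rows. It is either Gaussian or bounded by $q$, so

$$\mathbb Ee^{uX_j}\le \exp\big(qu^2/(2d)+C_qu^4\big)\qquad\text{for }|u|\le1.$$

Take $u=d(t-3\ell)\alpha_j$. Since $t^4\sum\alpha_j^4\to0$, Chernoff's bound gives

$$\mathbb P\Big(\operatorname{Re}\sum_i\omega_ig_{\lambda_i}\ge q(t-3\ell)\Big)\le2e^{-qd(t-3\ell)^2/2}.$$

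Let $\mathbb U_0=\{\pm1\}$ if $d=1$, and let $\mathbb U_0$ be the roots of unity of order $\lceil\log n\rceil$ if $d=2$. If $\lambda\in B$, then $\operatorname{Re}(\omega g_\lambda)\ge t-3\ell$ for some $\omega\in\mathbb U_0$. A union bound yields

$$\mathbb P(\lambda_1,\dots,\lambda_q\in B)\le(s^{1+o(1)}/n)^q. \tag{5}$$

Thus $\mathbb E|B|^q\le s^{q+o(1)}$ for every $q$, which proves (i).

Under (H) and (U), a nonconstant monomial of degree at most $r$ reduces to $\prod_{i\le q}a_{\lambda_i}^{m_i}$ with distinct rows. Here $m_i=1$ if $d=1$, and $0<|m_i|\le r$ if $d=2$. Its mean is zero under (U). Under (H), its mean has modulus at most

$$\Big|n^{-1}\sum_x\prod_iH_{\lambda_ix}^{m_i}\Big|.$$

Fix $\lambda_2,\dots,\lambda_q$. For $d=1$, Parseval's identity shows that this exceeds $n^{-1/4}$ for at most $\sqrt n$ values of $\lambda_1$. For $d=2$ it is nonzero only if $\sum m_i\lambda_i\equiv0 \pmod n$, hence for at most $r$ values. By (5), the expected number of such exceptional tuples inside $B^-$ is at most $n^{-1/3}$. There are $\prec s^r$ monomials, and (ii) follows.

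For independent entries, (iii) follows from the standard moment bounds for linear and quadratic forms. For type (H), apply (ii) to the even powers of $|P-\mathbb E_aP|/\|P\|$. ∎

### 4.2. The comparison principle

A quantity $X$ is *tame* in the column $a$ if, for each $M$, there is a polynomial $P$ with $\|X-P(a)\|\prec s^{-M}$. We require the same $P$ for types (H) and (U).

Sums and products of tame quantities are tame. By Taylor's formula, $\psi(X)$ is tame whenever $X-X^-$ is tame and $\prec s^{-\delta}$ for some $\delta>0$, and each derivative of $\psi$ is $\prec1$ near $X^-$.

**Lemma 4.2** *Consider two models that differ only by exchanges of the types (H) and (U). The hypotheses below are required for each such column, in all intermediate models.*

*(i) Let $X$ be real, with $X-X^-$ tame and $\prec s^{-\delta}$ for some $\delta>0$. Then for every fixed $M$, uniformly in $u$,*

$$\mathbb P_1(X>u+1)\le\mathbb P_2(X>u)+O(s^{-M}).$$

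*(ii) Let $F$ be a vector with at most $n^2$ entries, and let $1\le b\le s$. Assume that $F-F^-$ is tame for the supremum norm and that $\|F-F^-\|_\infty\prec b$. If $\|F\|_\infty\prec b$ in one of the models, the same holds in the other.*

**Proof of Lemma 4.2:** Let $\psi$ be a smooth step rising from $0$ at $u$ to $1$ at $u+1$. For one column, $\psi(X)=P(a)+O_\prec(s^{-M-2})$. On an event of overwhelming probability that depends only on the other columns, $|P|\le s^C$ on all of $\mathbb U^n$. By Lemma 4.1(ii), changing the type of this column therefore changes $\mathbb E\psi(X)$ by $O(s^{-M-1})$. Summing over the columns gives (i).

For (ii), fix $\delta>0$ and put

$$X=\log\sum_x\sum_{\omega^4=1}\exp\big(s^{-\delta}\operatorname{Re}(\omega F_x)/b\big).$$

Then $e^{X-X^-}$ is an average, with weights independent of $a$, of the exponentials of the increments. It is tame and equals $1+O_\prec(s^{-\delta})$, so (i) applies. In one model $X\le3\log n$ w.o.p. Hence $\|F\|_\infty\le Cs^\delta b\log n$ w.o.p. in the other. ∎

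A *cutoff* is a smooth function $\phi:\mathbb F\to[0,1]$ that vanishes for $|\zeta|\le t-\ell$, and each of whose derivatives is bounded by a power of $\log n$.

**Lemma 4.3** *For every cutoff $\phi$, in every model,*

$$\max_{x,x'}\Big|\sum_\lambda\phi(g_\lambda)\overline{H_{\lambda x}}H_{\lambda x'}-\delta_{xx'}\,n\,\mathbb E\phi(Z)\Big|\prec\sqrt s.$$

**Proof of Lemma 4.3:** Adding a column changes only the terms with $\lambda\in B^-$, w.o.p. The change is tame and $\prec s^{-1/2}|B^-|\prec\sqrt s$. By Lemma 4.2(ii), we may therefore assume that the model is full and has no column of type (H).

The rows are then independent and identically distributed. Bernstein's inequality and Lemma 4.1(i) put all the sums within $O_\prec(\sqrt s)$ of their means $\delta_{xx'}n\mathbb E\phi(g_1)$.

Finally, replace the entries of the first row by Gaussian ones, one at a time. The first two moments agree, so each step changes $\mathbb E\phi(g_1)$ by at most $s^{-3/2+o(1)}\mathbb P(1\in B^-)+n^{-2}$. Thus $n|\mathbb E\phi(g_1)-\mathbb E\phi(Z)|\le s^{1/2+o(1)}$. ∎

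In particular, the sets

$$\Omega_-=\{\lambda:|g_\lambda|\ge t+\ell\},\qquad\Omega_+=\{\lambda:|g_\lambda|>t\}$$

both have $(1+o(1))k_1$ elements w.o.p. It remains to show that every set containing $\Omega_+$ recovers $f_o$ in case (i), and that every subset of $\Omega_-$ loses $f_o$ in case (ii).

## 5. A weighted certificate

### 5.1. Definition and regularity

Fix a radial cutoff $\phi_0$ equal to $0$ for $|\zeta|\le t$ and to $1$ for $|\zeta|\ge t+\ell$. We replace the projection by the diagonal matrix

$$D_{\lambda\lambda}=n^{-10(1-\phi_0(g_\lambda))}.$$

This is a smooth version of the relaxed projection of [1], used here only as a tool. It equals $1$ on $\Omega_-$ and $n^{-10}$ outside $\Omega_+$. Lemma 4.3 gives

$$\operatorname{tr}D^2=(1+o(1))k_1\ \text{ w.o.p.},\qquad\max_{x\ne x'}|H_x^*D^2H_{x'}|\prec\sqrt s. \tag{6}$$

In particular $\|DH_x\|\prec\sqrt s$. In the vector $D^-a$, the coordinates outside $B^-$ have total norm $O_\prec(n^{-9})$. We drop them when using Lemma 4.1.

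Let $Q$ be the orthogonal projection on the orthogonal complement of the range of $DA$. Let $\mathbf 1$ be the vector of ones, and put

$$\Gamma=A^*D^2A,\quad v=\Gamma^{-1}\mathbf 1,\quad z=DAv,\quad y=Dz,\quad N=\|z\|^2=\sum_jv_j.$$

We set $v=0$ if $\Gamma$ is singular. Otherwise $z$ is the solution of least norm of $(DA)^*z=\mathbf 1$. The certificate is $y$. It satisfies $A^*y=\mathbf 1$ and $\|y\|^2\le N$.

A vector $u$ depending on the model is *regular* if, for each column, $\|u^-\|\prec1$ and $u-u^-$ is tame with norm $\prec s^{-1/2}$.

**Lemma 5.1** *In every model:*

*(i) $\Gamma\succeq I/4$ w.o.p., $N\prec1$ and $\|v\|_\infty\prec1/s$.*

*(ii) The vector $z$ is regular. If $u$ is regular, so are $Du$ and $Qu$.*

**Proof of Lemma 5.1:** Single out $a=a_j$, and write $D=KD^-$ with $K=I+\Delta$. The diagonal matrix $\Delta$ is tame. The term of degree $i$ in its Taylor expansion in $a$ is $\prec s^{-i/2}$.

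We first change the weights without adding the column. Let the columns of $V$ be an orthonormal basis of the range of $D^-A^-$. The new projection and, when $A^-$ has full rank, the new solution are

$$Q^\circ=I-KV(V^*K^2V)^{-1}V^*K,\qquad z^\circ=KV(V^*K^2V)^{-1}V^*z^-. \tag{7}$$

The Neumann series gives

$$\|Q^\circ-Q^-\|\prec s^{-1/2},\qquad Kz^\circ=z^-+2Q^-\Delta z^-+O_\prec(\|z^-\|/s). \tag{8}$$

Put $b=KD^-a$ and $\kappa=\operatorname{tr}(D^-Q^-D^-)$. By (6), $\kappa\ge\operatorname{tr}(D^-)^2-s\ge s/3$ w.o.p. Lemma 4.1(iii) and (8) give

$$b^*Q^\circ b=\kappa+O_\prec(\sqrt s). \tag{9}$$

The left side is the squared distance from column $j$ of $DA$ to the span of the other columns. It is at least $s/4$ for all $j$, w.o.p. Hence $A$ has full rank and $\operatorname{tr}\Gamma^{-1}\le4$.

Adding the column now gives

$$Q=Q^\circ-\frac{Q^\circ bb^*Q^\circ}{b^*Q^\circ b},\qquad z=z^\circ+v_jQ^\circ b,\qquad v_j=\frac{1-b^*z^\circ}{b^*Q^\circ b}. \tag{10}$$

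By (8) and Lemma 4.1(iii), $|b^*z^\circ|\prec\|z^-\|\le2\|z^\circ\|\le2\sqrt N$. So $|v_j|\prec(1+\sqrt N)/s$. Summing over $j$ gives $N\prec1+\sqrt N$, which proves (i).

The quantities in (7) and (10) are tame, by the Neumann series and (9). Since $\|b\|\prec\sqrt s$, we get $\|z-z^-\|\prec s^{-1/2}$. If $u$ is regular, then

$$b^*Q^\circ u^-=a^*D^-Q^-u^-+O_\prec(1)\prec1.$$

Thus $\|(Q-Q^-)u^-\|\prec s^{-1/2}$, and $Qu$ is regular. The claim for $Du$ follows from the bound on $\Delta$. ∎

### 5.2. The norm of the certificate

**Lemma 5.2** *For each fixed $\delta>0$, in every full model, $\mathbb P(|N/N_0-1|>\delta)\le s^{-1/2+o(1)}$.*

**Proof of Lemma 5.2:** Suppose first that all columns are Gaussian. Let $A_\Omega$ be the submatrix with rows in $\Omega$. We have, w.o.p.,

$$A_{\Omega_-}^*A_{\Omega_-}\preceq\Gamma\preceq A_{\Omega_+}^*A_{\Omega_+}+n^{-18}I,\qquad \Gamma\succeq I/4.$$

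So it suffices to estimate the least value $N_\Omega$ of $\|u\|^2$ subject to $A_\Omega^*u=\mathbf 1$, for $\Omega=\Omega_\pm$.

Complete $\alpha$ to an orthonormal basis $\alpha,\alpha',\dots$ of $\mathbb R^s$ in which

$$\mathbf 1=\sqrt{(1-\nu)s}\,\alpha+\sqrt{\nu s}\,\alpha'.$$

The images $g,g',\dots$ of this basis under $A$ are independent Gaussian vectors, and $\Omega$ depends only on $g$. The constraints are $g_\Omega^*u=\sqrt{(1-\nu)s}$, $(g'_\Omega)^*u=\sqrt{\nu s}$, and $s-2$ homogeneous equations. The latter confine $u$ to a uniformly random subspace of dimension $|\Omega|-s+2$.

We have $\|g_\Omega\|^2\sim L|\Omega|$, since $t^2\sim L$ and $\mathbb P(\max|g_\lambda|^2>(1+\delta')L)\le n^{-\delta'}$ for every $\delta'>0$. The projections of $g_\Omega$ and $g'_\Omega$ on the random subspace therefore have squared norms asymptotic to $L(k_1-s)$ and $k_1-s$. Their cosine tends to zero. All these estimates hold w.o.p. to any fixed accuracy, and give

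$$N_\Omega\sim\frac{(1-\nu)s/L+\nu s}{k_1-s}\sim N_0.$$

When $g$ is independent of $A$, the vector $(A\alpha)_\Omega$ is standard Gaussian. The same computation then gives $s/(k_1-s)$, which is asymptotic to $N_0$ for $k^*=sL$.

We now change the type of one column. By (10),

$$N=\|z^\circ\|^2+\frac{|1-b^*z^\circ|^2}{b^*Q^\circ b}.$$

By (7), $\|z^\circ\|^2=N^-+P_1+P_2+O_\prec(s^{-3/2})$, where $P_i$ is homogeneous of degree $i$ and $P_i\prec s^{-i/2}$. Let $\Delta_1$ be the linear part of $\Delta$. By (8),

$$b^*z^\circ=a^*y^-+2a^*D^-Q^-\Delta_1z^-+O_\prec(s^{-1/2}).$$

The middle term is a quadratic form whose coefficients have Euclidean norm $\prec s^{-1/2}$. It equals $\mu+O_\prec(s^{-1/2})$, where its mean $\mu\prec1$ is the same for the three types. With (9), we obtain

$$N=N^-+P_1+P_2+|1-\mu-a^*y^-|^2/\kappa+O_\prec(s^{-3/2}).$$

Let $\psi$ be a fixed smooth function with compact support. Then $\psi(N/N_0)$ equals a polynomial of degree two, the same for the three types, up to $O_\prec(s^{-3/2})$. The exceptional events contribute negligibly to the expectation, by the Cauchy–Schwarz inequality. Changing one type therefore changes $\mathbb E\psi(N/N_0)$ by at most $s^{-3/2+o(1)}$. Summing over the columns, with $\psi$ a bump equal to one near $1$, proves the lemma. ∎

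### 5.3. Correlations with the other columns

The vector $H^*y$ is tame for the supremum norm, since its entries are $(D^-H_x)^*Kz$. This formula only bounds its increments by $O_\prec(1)$. That order is attained at $x=x_j$, where adding a column of type (H) forces $|H_x^*y|=1$. The next lemma shows that this is the only exception.

**Lemma 5.3** *In a full model with columns of types (H) and (U), single out $a=a_j$. Then*

$$\max_x|H_x^*(y-y^-)|\prec s^{-1/2},$$

*where $x=x_j$ is excluded if $a$ is of type (H).*

**Proof of Lemma 5.3:** By (8), (10) and Lemma 5.1,

$$H_x^*(y-y^-)=\frac2{\sqrt s}H_x^*D^-u_1+v_j\sqrt s\,H_x^*D^-u_2+O_\prec(s^{-1/2}),$$

where $u_1=\sqrt s\,Q^-\Delta z^-$ and $u_2=Q^-D^-a/\sqrt s$.

All the $x$ under consideration satisfy $|H_x^*a|\le n^{2/3}$ w.o.p. This follows from orthogonality for type (H), and from Hoeffding's inequality for type (U). So it suffices to prove, uniformly for a *fixed* $a\in\mathbb U^n$, that

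$$\max_{x:\,|H_x^*a|\le n^{2/3}}|H_x^*D^-u_i|\prec1,\qquad i=1,2. \tag{11}$$

We regard $u_1$ and $u_2$ as functions of the remaining columns. Each entry of $\sqrt s\,\Delta$ is a smooth function of $g_\lambda^-$. It vanishes for $|g_\lambda^-|\le t-\ell$, and it is $\prec1$ together with all its derivatives. Multiplication by $\sqrt s\,\Delta$ thus preserves regularity. The vector $D^-a/\sqrt s$ is regular by (6). By Lemma 5.1, $u_1$ and $u_2$ are regular.

Consequently the quantities in (11) have tame increments of size $\prec1$. By Lemma 4.2(ii), we may assume that all the remaining columns are of type (U).

Multiplying each row $\lambda$ of that model by $\bar a_\lambda$ preserves its law and replaces $a$ by the vector of ones. It follows that $(D^-u_i)_\lambda=a_\lambda w_\lambda$, where the law of $w$ is invariant under permutations. Moreover $\|w\|\prec1$ and $\|w\|_1\prec\sqrt s$. We must therefore bound

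$$\sum_\lambda\overline{H_{\varrho(\lambda)x}}\,a_{\varrho(\lambda)}\,w_\lambda$$

for fixed $w$ and a uniformly random permutation $\varrho$.

The mean has modulus at most $n^{-1/3}\|w\|_1$. As in Maurey's argument [16], reveal the $\varrho(\lambda)$ in order of decreasing $|w_\lambda|$. Exchanging $\varrho(\lambda)$ with a later value changes the sum by at most $4|w_\lambda|$, which bounds the martingale difference at that step. By Azuma's inequality, the deviation from the mean exceeds $\|w\|\log n$ with probability $O(n^{-2})$. A union bound over $x$ gives (11). ∎

## 6. Proof of Theorem 3.1

Throughout this section, "with high probability" means outside an event of probability $s^{-1/2+o(1)}$. The *uniform model* has all its columns of type (U). Its law is invariant under permutation of the rows and under multiplication of each row by an element of $\mathbb U$. These operations act in the same way on $y$.

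### a) Recovery above the threshold

Let $S$ be the set of positions of the columns of type (H), and put

$$X=\log\sum_{x\notin S}\sum_{\omega\in\mathbb U_0}\exp\big((\log n)^2\operatorname{Re}(\omega H_x^*y)\big).$$

The ratio $e^{X-X^-}$ is an average of exponentials of increments, with weights independent of $a$. For type (H), the terms with $x=x_j$ are omitted. Their total weight has mean at most $1/n$, so it is below $n^{-1/2}$ w.o.p.

By Lemma 5.3, all the other exponentials may be replaced by Taylor polynomials. Restoring the polynomials with $x=x_j$ costs $O_\prec(n^{-1/2}s^C)$. Hence $X-X^-$ is tame and $\prec s^{-1/2}$, and Lemma 4.2(i) applies.

In the uniform model, (4) and Lemma 5.2 give $\|y\|^2\le(1-\epsilon/4)/L$ with high probability. Given their moduli, the entries of $y$ have independent uniform signs or phases. On that event,

$$\mathbb P\big(\operatorname{Re}(\omega H_x^*y)>u\ \big|\ |y|\big)\le e^{-du^2/(2\|y\|^2)}\le n^{-u^2/(1-\epsilon/4)}.$$

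With $u=1-\epsilon/10$, a union bound gives $X\le u(\log n)^2+2\log n$ with high probability. Transferring this to the model of type (H), we obtain

$$H_{x_j}^*y=\sigma_j\ \text{ for all }j,\qquad\max_{x\notin S}|H_x^*y|\le1-\epsilon/20. \tag{12}$$

Now let $\xi\ne0$ be such that $H\xi$ vanishes on $\Omega_+$. Then $\|DH\xi\|\le n^{-9}\|\xi\|$. Since $\Gamma\succeq I/4$,

$$\tfrac12\|\xi_S\|\le\|DH\xi_S\|\le n^{-9}\|\xi\|+\sqrt n\,\|\xi_{S^c}\|.$$

Thus $\|\xi\|\le4\sqrt n\,\|\xi_{S^c}\|_1$. In particular $\xi_{S^c}\neq0$, and $|y^*H\xi|=|z^*DH\xi|\le n^{-8}\|\xi_{S^c}\|_1$. By convexity and (12),

$$\|f_o+\xi\|_1-\|f_o\|_1\ge\operatorname{Re}(y^*H\xi)+\frac\epsilon{20}\|\xi_{S^c}\|_1>0.$$

Every set containing $\Omega_+$ therefore recovers $f_o$. This proves (i).

### b) A candidate descent direction below the threshold

For (ii), we show that a multiple of $y$ is nearly a convex combination of the columns of $H$ on the retained rows. Put $\delta=\epsilon/40$, $\eta=\epsilon/10$ and $\beta=(1+\delta)/N_0$. For $b\in\mathbb U^n$, define

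$$r(b)=d\beta\big(\operatorname{Re}(b^*y)-\beta\|y\|^2-\delta\big),\qquad p(b)=\frac{e^{r(b)}}{1+e^{r(b)}}.$$

Let

$$\pi_x=\frac{p(H_x)}{n^\eta+\sum_{x'}p(H_{x'})},\qquad R=D(H\pi-\beta y).$$

Note that $\|\pi\|_1\le1$ and $\|\pi\|_\infty\le n^{-\eta}$. We claim that in the uniform model, with high probability,

$$\|R\|\le s^{-1/4}. \tag{13}$$

*The entries of $y$ are small.* Let $\rho^*$ be row $\lambda$ of $A$. Let $v^{(\lambda)}$ be the vector $v$ computed without this row. The Sherman–Morrison formula gives $|y_\lambda|\le|\rho^*v^{(\lambda)}|$. The proof of Lemma 5.1(i) applies unchanged to the uniform model with one row removed, so $\|v^{(\lambda)}\|\prec s^{-1/2}$.

The row $\rho^*$ is independent of $v^{(\lambda)}$, and so is the event $\lambda\in B$. Hoeffding's inequality gives $|\rho^*v^{(\lambda)}|\le\|v^{(\lambda)}\|\log n$ for all $\lambda$, w.o.p. By independence and Lemma 4.1(i), for any fixed $\delta'>0$ and $M$, the expected number of $\lambda\in B$ with $\|v^{(\lambda)}\|>s^{\delta'-1/2}$ is at most $s^{-M}$. Outside $B$, $|y_\lambda|\le n^{-10}\sqrt N$. Hence $\|y\|_\infty\prec s^{-1/2}$.

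*One random column.* Fix $y$ and $D$ satisfying this bound, (6), $|B|\prec s$ and $N\le(1+\delta)N_0$. Let $b$ be of type (U). Under the law tilted by $e^{r(b)}$, its entries remain independent, with means $\beta y_\lambda+O(|\beta y_\lambda|^3)$. Also

$$\log\mathbb Ee^{r(b)}=-\tfrac d2\beta^2\|y\|^2-d\beta\delta+o(1).$$

Under the tilted law, $\operatorname{Re}(b^*y)$ has mean $\beta\|y\|^2+o(1)$. Since $\|y\|^2\le3/L$, Hoeffding's inequality gives $r(b)\le-d\beta\delta/2$ outside an event of tilted probability $n^{-c}$, with $c=c(\epsilon)>0$. The factor $1/(1+e^{r(b)})$ is therefore within $n^{-c'}$ of $1$ in tilted mean, for some $c'>0$. Writing $\bar p=\mathbb Ep(b)$ and using (4), we get

$$\bar p\ge\tfrac12\,n^{-(1+6\delta)/(LN_0)}\ge n^{-1+2\eta},\qquad\big\|\mathbb E[p(b)Db]/\bar p-\beta Dy\big\|\le s^{-1/2}. \tag{14}$$

*The sum over all columns.* By the invariance of the uniform model, we may keep $y$ and $D$ fixed and replace each $H_x$ by

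$$b_x=(\omega_\lambda H_{\varrho(\lambda)x})_\lambda.$$

Here the $\omega_\lambda$ are independent and uniform on $\mathbb U$, and $\varrho$ is a random permutation. The rows outside $B$ affect $R$ by $O(n^{-7})$. We may thus take the $\varrho(\lambda)$ independent and uniform, at a cost of $|B|^2/n$ in probability.

Each $b_x$ is now of type (U). For $x'\ne x$, the entrywise ratio $b_{x'}/b_x$ is independent of $b_x$ and has independent entries.

- If $d=1$, these entries are uniform signs, so $b_x$ and $b_{x'}$ are independent.
- If $d=2$, they are uniform on the roots of unity of order $n/\gcd(n,x-x')$. This order exceeds $n^{\eta/2}$ for all but at most $n^\eta$ values of $x'$. For all other $x'$, the vector $b_{x'}$ can be coupled, within $2\pi n^{-\eta/2}$ in each entry, to a vector of type (U) independent of $b_x$.

In the second case, the coupling changes $\log p(b_{x'})$ by $O(\beta\|y\|_1n^{-\eta/2})$, and $\|y\|_1\prec\sqrt s$.

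Put $Y_x=p(b_x)(1,Db_x)$. The covariance of $Y_x$ and $Y_{x'}$ is at most $s^2\bar p$ for the exceptional pairs, including $x'=x$. It is at most $s^2n^{-\eta/2}\bar p^2$ for the others. By (14),

$$\mathbb E\Big\|\sum_x(Y_x-\mathbb EY_x)\Big\|^2\le s^2\big(n^{1+\eta}\bar p+n^{2-\eta/2}\bar p^2\big)\le2s^2n^{-\eta/2}(n\bar p)^2.$$

Since $n^\eta\le n^{-\eta}\,n\bar p$, Chebyshev's inequality and (14) prove (13).

### c) Failure below the threshold

We transfer (13) to the model of type (H). The function $\log(e^r/(1+e^r))$ has bounded derivatives of every positive order. By Lemma 5.3 and the regularity of $y$, the ratios $p(H_x)/p^-(H_x)$ are tame and equal to $1+O_\prec(s^{-1/2})$, uniformly in $x$, except possibly at $x=x_j$.

That one term contributes at most $n^{-\eta}$ to $\pi$, and its Taylor polynomial contributes $O_\prec(n^{-\eta}s^C)$. Hence $\pi-\pi^-$ is tame for the $l_1$ norm, and $\|\pi-\pi^-\|_1\prec s^{-1/2}$.

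By (6), every vector $u$ satisfies

$$\|D^-Hu\|^2\prec\sqrt s\,\|u\|_1^2+s\|u\|_1\|u\|_\infty.$$

Applied to $\pi-\pi^-$ and to $\pi$, this gives

$$\|D^-H(\pi-\pi^-)\|\prec s^{-1/4},\qquad\|\Delta D^-H\pi\|\prec s^{-1/4}.$$

Since $Dy$ is regular, $R-R^-$ is tame and has norm $\prec s^{-1/4}$. Lemma 4.2(i) therefore applies to $X=(\log n)\log(1+\|R\|^2)$. By (13), in the model of type (H) we have $\|R\|^2\le3/\log n$ with high probability.

Let $\Omega\subset\Omega_-$, and let $R_\Omega$ be $R$ with its entries outside $\Omega$ set to zero. On $\Omega$ we have $D=I$ and $y=Av$. Hence the vector

$$\xi=\pi-\frac1nH^*R_\Omega-\beta\sum_jv_j\sigma_je_{x_j}$$

satisfies $(H\xi)_\lambda=0$ for all $\lambda\in\Omega$. Its first two terms have $l_1$ norms at most $1$ and $\|R\|$. The directional derivative of the $l_1$ norm at $f_o$ along $\xi$ is therefore at most

$$1+\|R\|-\beta\sum_jv_j=1+\|R\|-(1+\delta)N/N_0.$$

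By Lemma 5.2, this is negative with high probability, for all such $\Omega$ at once. Every subset of $\Omega_-$ then loses $f_o$, which proves (ii). ∎

## 7. Conclusion

We have determined how many coefficients the adaptive projection of [1] must keep, for Fourier and Hadamard operators and random sparse objects in the range of Theorem 3.1. The answer is $s(2+\nu L)$, against $sL$ for a random choice. In this setting the premise behind adaptive discrepancy terms is correct, and the gain is a full logarithmic factor when the amplitudes are equal.

The proof needs $s$ to be a small power of $n$, so that a random column of $H$ looks independent on the retained rows. We do not treat larger sparsity, noise of fixed size, or the blurring operators and wavelet bases used in astronomy. For the first of these, the Gaussian computation suggests the same threshold with $\log(n/s)$ in place of $\log n$ whenever $s=o(n)$, but we have not proved it.
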